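# Optimal Worst-Case Convergence Rates of Empirical Bayes Tests for the Volume of a Uniformly Sampled Set

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Each component of an empirical Bayes problem supplies $m$ points drawn uniformly, with respect to a known probability measure $\mu$, from an unknown set $S$. The volume $\mu(S)$ is tested under linear loss. The set belongs to a class of Vapnik–Chervonenkis dimension $d$ and has volume at least $\tau>0$. Its prior is otherwise arbitrary. For $m\ge 2d$ we construct a test whose regret after $n$ components is $O(n^{-1/(d+2)})$, and we show that this is the exact order in the worst case over priors, classes and $\mu$. For convex sets in $\mathbb R^p$ under Lebesgue measure, with $m\ge 2d+p+2$ and covering exponent $\alpha\ge1$, the rate $n^{-(\alpha+1)/(4\alpha+2)}$ is attainable. For each integer $\alpha$, this rate is optimal for a family of cylinders. We also determine the least $m$ for which asymptotically optimal tests exist for every $\mu$, $\tau$ and tested value.

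*Keywords:* Empirical Bayes, minimax regret, optimal rate of convergence, random set, uniform distribution, Vapnik–Chervonenkis dimension.

## 1. Introduction

When a decision problem recurs with parameters drawn from one unknown prior, the earlier observations can be used to imitate the Bayes rule. This is the empirical Bayes approach of Robbins (1956). Its success is measured by the regret, which is the excess of the risk over the Bayes risk. The basic questions about a family of distributions are whether the regret can be made to vanish, and how fast.

Linear loss tests for the uniform distribution on $[0,\theta]$ were studied by Gupta and Hsiao (1983), Van Houwelingen (1987), Karunamuni (1999) and Liang (2002). Liang obtained the rate $n^{-1}$ at regular priors whose marginal density is a polynomial on the relevant interval. This line of work rests on a formula for the posterior mean in terms of the marginal distribution (Fox, 1978), and the formula comes from the nesting of the supports. Sharp regret bounds have since been found for normal and Poisson families; see Polyanskiy and Wu (2021) and, for linear loss in the normal family, Chen et al. (2025). Kim, Kur and Guntuboyina (2024) treat estimation of the marginal density for uniform distributions on boxes with a corner at the origin.

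For general sets, the closest work concerns recovery of the prior. Artstein and Shapira (2023) ask when finitely many points sampled from a random convex set determine its law. Yang, Hanneke and Carbonell (2013, 2015) show that $d$ labelled examples per task identify a prior on a class of Vapnik–Chervonenkis (VC) dimension $d$, and they give rates for smooth priors. Their examples are drawn from the whole space, so one label is already an unbiased estimate of the volume. A sample from a uniform distribution shows only points inside the set.

In this paper we replace $[0,\theta]$ by a set $S$ of volume $\theta$ from an arbitrary VC class, with $m$ observations per component. The prior is restricted only by a positive lower bound on $\theta$. There are three results.

1. For $m\ge2d$, the minimax regret has exact order $n^{-1/(d+2)}$ in the worst case over classes and base measures (Theorems 3.2 and 4.2). If the class has covering exponent $\alpha>1$, then $d$ may be replaced by $\alpha$ in the upper bound. For integer $\alpha$ and large $m$, this exponent cannot be improved even for a fixed family of Lebesgue densities (Theorem 4.3).
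2. For convex sets in $\mathbb R^p$ under Lebesgue measure, with $m\ge2d+p+2$ and $\alpha\ge1$, the regret is $O(n^{-(\alpha+1)/(4\alpha+2)})$. This is faster than $n^{-1/4}$ whatever the dimension. For each integer $\alpha$ some convex family has exactly this rate (Theorems 3.3 and 4.4).
3. Asymptotically optimal tests exist for every base measure, volume bound and tested value if and only if $m$ is at least the VC dimension of the class with the empty set adjoined (Theorems 3.1 and 4.1).

The slow rate in the first result has a simple cause. A set pierced by fine, evenly spread holes yields nearly the same samples as the solid set, and the lost volume shows only in near coincidences among sample points. The optimal test counts such coincidences at all scales.

Section 2 gives the Bayes test. Section 3 constructs the empirical Bayes tests and bounds their regret. Section 4 contains the lower bounds. The lemmas of Section 3 are proved in the Appendix.

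## 2. The Component Problem and Its Bayes Test

Let $\mathcal X$ be a standard Borel space with a known probability measure $\mu$. Let $\mathcal C$ be a class of subsets of $\mathcal X$, itself a standard Borel space, such that $\{(x,S):x\in S\}$ is measurable. The volume of $S$ is $\theta=\theta(S)=\mu(S)$. Fix $\tau,\theta_0\in(0,1)$. Let $\mathcal G$ be the class of all priors on $\mathcal C_\tau=\{S\in\mathcal C:\theta(S)\ge\tau\}$, which is assumed nonempty.

Given $S$, the coordinates of $X=(X_1,\dots,X_m)$ are independent with $\mu$-density $1_S/\theta$. We test $\theta\le\theta_0$ against $\theta>\theta_0$. Deciding for the first hypothesis costs $(\theta-\theta_0)_+$, and deciding for the second costs $(\theta_0-\theta)_+$.

For $x\in\mathcal X^j$ and a finite signed measure $\nu$ on $\mathcal C_\tau$, put
$$I_S(x)=\prod_{i=1}^j1_S(x_i),\qquad \phi_j[\nu](x)=\int I_S(x)\,\nu(dS).$$
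For $j=0$ the product is $1$. Norms and inner products of functions on $\mathcal X^j$ refer to $\mu^j$, and $w\nu$ denotes the measure with density $w$ relative to $\nu$. The marginal density of $X$ is $f_G=\phi_m[\theta^{-m}G]\le\tau^{-m}$.

Let $\delta(x)$ be the probability of deciding $\theta>\theta_0$. The Bayes risk of $\delta$ is
$$R(G,\delta)=\int\delta H_G\,d\mu^m+\int(\theta-\theta_0)_+\,dG,$$
where
$$H_G(x)=\phi_m[(\theta_0-\theta)\theta^{-m}G](x)=\theta_0f_G(x)-\int\phi_{m+1}[\theta^{-m}G](x,y)\,\mu(dy).\tag{2.1}$$
Hence $\delta_G=1\{H_G\le0\}$ is a Bayes test, and
$$R(G,\delta)-R(G,\delta_G)=\int\big[\delta\,(H_G)_++(1-\delta)(H_G)_-\big]\,d\mu^m.\tag{2.2}$$
Where $\delta_G\ne\delta_{G'}$ we have $|H_G|\le|H_G-H_{G'}|$. Therefore
$$R(G,\delta_{G'})-R(G,\delta_G)\le\|H_G-H_{G'}\|_1.\tag{2.3}$$

The *pattern* of $S$ on $z\in\mathcal X^k$ is the subset $\{i:z_i\in S\}$ of $[k]=\{1,\dots,k\}$. The class *shatters* $z$ if all $2^k$ patterns occur, and the VC dimension $d$ is the largest $k$ for which this is possible. Let $d_0$ be the VC dimension of $\mathcal C\cup\{\emptyset\}$, so that $d\le d_0\le d+1$. Except in Section 4.1, we assume $1\le d<\infty$.

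Suppose that the pattern $E$ does not occur on $z$. Then $\prod_{i\in E}1_S(z_i)\prod_{i\notin E}(1-1_S(z_i))=0$ for all $S\in\mathcal C$. Expanding the product gives
$$I_S(z)=\sum_{E\subseteq A\subsetneq[k]}(-1)^{k-1-|A|}I_S(z_A),\qquad z_A=(z_i)_{i\in A}.\tag{2.4}$$
This identity is familiar from algebraic proofs of Sauer's lemma (Smolensky, 1997). A missing pattern exists whenever $k>d$, and a nonempty one exists whenever $k>d_0$.

For $m\ge d_0$, (2.1) and (2.4) express $H_G$ through $f_G$, because a nonempty $z_A$ can be lengthened to an $m$-tuple by repeating a point. For $S=[0,\theta]$ and $m=1$ the result is
$$H_G(x)=\theta_0f_G(x)-\int f_G(\max(x,y))\,dy,$$
which is formula (2.3) of Liang (2002). In general the expression uses values of $f_G$ on diagonals, which may be null sets. The rates of convergence depend on the cost of recovering this information.

## 3. Empirical Bayes Tests

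### 3.1. Framework and conditions

The past data are $n$ independent copies of $X$, each generated from its own unobserved set. An empirical Bayes test $\delta_n$ is a test that depends on these data. Its maximum regret and the minimax regret are
$$r(\delta_n)=\sup_{G\in\mathcal G}E\big[R(G,\delta_n)-R(G,\delta_G)\big],\qquad \mathcal R_n=\inf_{\delta_n}r(\delta_n).$$
We shall refer to two conditions.

**[C1]** For some $\alpha\ge1$ and $K<\infty$, and all $0<h\le1$, the class $\mathcal C_\tau$ has an $h$-net of at most $Kh^{-\alpha}$ sets for the distance $\mu(S\triangle T)$.

**[C2]** We have $m>d$, and there are sets $D(x)$, $x\in\mathcal X^{m-d}$, such that $D(x)\subseteq S$ whenever $S\in\mathcal C_\tau$ and $I_S(x)=1$, and
$$\int\mu(D(x))^{-d}\,\mu^{m-d}(dx)\le K'<\infty.$$
Here $\{(x,y):y\in D(x)\}$ is measurable for the completed product measure.

By Haussler (1995), [C1] always holds with $\alpha=d$ and with $K$ depending only on $d$. We use these values unless others are specified. Put
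$$\gamma=\frac{\alpha+1}{2\alpha+1}>\frac12.$$
In this section and the Appendix, $C$ and $c$ are positive constants depending only on $d,m,\tau$ and on the constants in whichever of [C1] and [C2] is used.

### 3.2. Construction of the tests

Let $\mathcal K_j$ be the closed convex hull in $L^2(\mu^j)$ of $0$ and the functions $I_S$, $S\in\mathcal C_\tau$. If $0\le w\le b$, then $\phi_j[wG]\in b\mathcal K_j$.

**Lemma 3.1.** *Let $Y=(X_1,\dots,X_j)$ with $1\le j\le m$, let $Z$ be a known real function of $X$, and let $0<b\le s$. Suppose that for each $G\in\mathcal G$ there is $g\in b\mathcal K_j$ with*
$$E[Zu(Y)]=\langle g,u\rangle,\qquad E[Z^2u(Y)^2]\le s^2\|u\|_2^2\qquad\text{for all }u\in L^2(\mu^j).$$
*Then there is an estimator $\hat g$, based on the past data, such that for every $G\in\mathcal G$,*
$$E\|\hat g-g\|_2\le Cb^{1-\gamma}(s/\sqrt n)^\gamma.$$

*The first test.* Apply the lemma with $j=m$, $Z=1$ and $b=s=\tau^{-m}$ to obtain an estimator $\hat f$ of $f_G$. Choose $\tilde G\in\mathcal G$ to minimize $\|f_{\tilde G}-\hat f\|_2$ within $1/n$. Since $L^2$ is separable, the choice can be made measurably from a fixed countable set of priors. Put $\tilde\delta_n=\delta_{\tilde G}$. By the triangle inequality,
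$$E\|f_{\tilde G}-f_G\|_2\le Cn^{-\gamma/2}.\tag{3.1}$$

*The second test.* Let $m\ge2d$. We estimate the functions
$$g_j^G=\phi_j[\theta^{-d}G],\qquad j=0,\dots,d.$$
The last of these is the density of $(X_1,\dots,X_d)$, so Lemma 3.1 with $Z=1$ supplies $\hat g_d$.

Fix $j<d$ and put $k=d-j$. The density of $(X_1,\dots,X_j)$ carries only the weight $\theta^{-j}$, so a factor $\theta^{-k}$ is missing. This factor is the squared $L^2$ norm of the conditional density of $k$ observations. We estimate it by projection statistics of the kind used for quadratic functionals (Laurent, 1996). Projecting directly in $L^2(\mu^k)$ keeps the order of the dimension the same for every $k$.

Let $V_{-1}=\{0\}$. For $l\ge0$, let $V_l\subset L^2(\mu^k)$ be spanned by the functions $I_T$ with $T$ in the $2^{-i}$-nets, $0\le i\le l$. Let $\Pi_l$ be the orthogonal projection on $V_l$. Since $\|I_S-I_T\|_2^2\le k\mu(S\triangle T)$,
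$$\dim V_l\le2K2^{l\alpha},\qquad\|I_S-\Pi_lI_S\|_2^2\le k2^{-l}.\tag{3.2}$$

As $j+2k\le m$, we can take from $X$ the block $Y=(X_1,\dots,X_j)$ and two further disjoint blocks $Y',Y''$ of length $k$. With $(e_{li})_i$ an orthonormal basis of $V_l\ominus V_{l-1}$, define
$$Z_l=\sum_ie_{li}(Y')e_{li}(Y''),\qquad w_l(S)=E[Z_l\mid S]=\theta^{-2k}\|(\Pi_l-\Pi_{l-1})I_S\|_2^2.$$
By (3.2), $0\le w_l\le C2^{-l}$ and $\sum_lw_l=\theta^{-k}$. The functions $g_{jl}=\phi_j[w_l\theta^{-j}G]$ therefore satisfy
$$\sum_{l\ge0}g_{jl}=g_j^G,\qquad g_{jl}\in C2^{-l}\mathcal K_j.\tag{3.3}$$
The blocks are independent given $S$, and $f_G\le\tau^{-m}$. Hence
$$E[Z_lu(Y)]=\langle g_{jl},u\rangle,\qquad E[Z_l^2u(Y)^2]\le\tau^{-m}(\dim V_l)\|u\|_2^2.\tag{3.4}$$

For $j\ge1$, obtain $\hat g_{jl}$ from Lemma 3.1 with $b=C2^{-l}$ and $s=C2^{l\alpha/2}$. For $j=0$, let $\hat g_{0l}$ be the average of $Z_l$ over the past data. Define $L$ by $2^L\le n^{1/(\alpha+2)}<2^{L+1}$, and put $\hat g_j=\sum_{l=0}^L\hat g_{jl}$.

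Finally, choose $G^*\in\mathcal G$ to minimize $\sum_{j=0}^d\|g_j^{G^*}-\hat g_j\|_2$ within $1/n$, as before, and put $\delta_n^*=\delta_{G^*}$.

### 3.3. Rates of convergence of the tests

Three further lemmas are needed.

**Lemma 3.2.** *Let $m\ge2d$, and suppose that $\alpha>1$ or $\alpha=d=1$. For every $G\in\mathcal G$,*
$$\sum_{j=0}^dE\|g_j^{G^*}-g_j^G\|_2\le Cn^{-1/(\alpha+2)}.$$

**Lemma 3.3.** *Let $G,G'\in\mathcal G$ and $\Delta=\|H_G-H_{G'}\|_1$.*

*(a) If $m\ge d_0$, there is $a=a(d,m)>0$ such that $\Delta\le C(h+h^{-a}\|f_G-f_{G'}\|_2)$ for all $0<h\le1$.*

*(b) If $m>d$, then $\Delta\le C\sum_{j=0}^d\|g_j^G-g_j^{G'}\|_2$.*

*(c) Under [C2], $\Delta\le C\|f_G-f_{G'}\|_2$.*

**Lemma 3.4.** *Condition [C2] holds in each of the following cases.*

*(a) $\mu$ is normalized Lebesgue measure on a convex body in $\mathbb R^p$, the members of $\mathcal C$ are convex, and $m\ge2d+p+2$.*

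*(b) $\mathcal C$ is closed under finite intersections, $\mu$ is arbitrary, and $m\ge3d+1$.*

Combining (2.3), (3.1) and Lemma 3.3(a) with $h=n^{-1/(4a+4)}$ gives the first theorem.

**Theorem 3.1.** *If $m\ge d_0$, then $r(\tilde\delta_n)\le Cn^{-c}$, where $C$ and $c>0$ depend only on $d,m,\tau$.*

The main upper bound follows from (2.3), Lemma 3.2 and Lemma 3.3(b).

**Theorem 3.2.** *Let $m\ge2d$. For every class of VC dimension $d$ and every $\mu$,*
$$r(\delta_n^*)\le Cn^{-1/(d+2)},$$
*where $C$ depends only on $d,m,\tau$. If [C1] holds with $\alpha>1$, the test constructed with that $\alpha$ satisfies $r(\delta_n^*)\le Cn^{-1/(\alpha+2)}$, with $C$ depending also on $\alpha$ and $K$.*

In the same way, (2.3), (3.1) and Lemma 3.3(c) give the following.

**Theorem 3.3.** *Under [C1] and [C2],*
$$r(\tilde\delta_n)\le Cn^{-(\alpha+1)/(4\alpha+2)}.$$
*In particular, $r(\tilde\delta_n)=o(n^{-1/4})$ in both cases of Lemma 3.4.*

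Case (a) covers balls, ellipsoids and polytopes with a bounded number of facets, in any dimension.

## 4. Lower Bounds for the Minimax Regret

Constants in this section depend only on $m$ and on $d$ or $\alpha$.

### 4.1. Too few observations per component

Let $m<d_0\le\infty$. There are $m+1$ points on which every nonempty pattern $A$ is produced by some $S_A\in\mathcal C$. Let $\mu$ be uniform on these points, and take $\tau=1/(m+1)$ and $\theta_0=(m+\frac12)/(m+1)$. Let $\nu_+$ and $\nu_-$ be the counting measures on the sets $S_A$ with $m+1-|A|$ even and odd, respectively.

An $m$-tuple of these points occupies a nonempty proper subset of them. Such a subset has equally many supersets of each parity, so $\phi_m[\nu_+]=\phi_m[\nu_-]$ almost everywhere. Integrating shows that $\theta^m\nu_+$ and $\theta^m\nu_-$ have the same total mass $W$. The priors $G_\pm=\theta^m\nu_\pm/W$ thus give the data the same law.

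If $x$ has distinct coordinates, exactly two of the sets contain it, and $H_{G_\pm}(x)=\mp1/(2(m+1)W)$. By (2.2), the two regrets of any empirical Bayes test have a sum bounded below independently of $n$.

**Theorem 4.1.** *If $m<d_0$, there are $\mu,\tau,\theta_0$ and two priors in $\mathcal G$ such that no sequence of empirical Bayes tests has regret tending to zero at both.*

### 4.2. Sets with evenly spread holes

For $q$ a power of two, let $P_q$ be the $d$-dimensional projective space over the field with $q$ elements. A hyperplane contains the fraction
$$t=t_q=\frac{q^d-1}{q^{d+1}-1}\in\Big[\frac1{2q},\frac1q\Big]$$
of the points. For $x\in P_q^j$, let $\psi_j(x)$ be the probability that a uniformly chosen hyperplane contains none of $x_1,\dots,x_j$.

**Lemma 4.1.** *Under the uniform measure on $P_q^j$,*
$$\|(1-t)^{-j}\psi_j-1\|_2^2\le5\cdot2^jq^{-d-2}.$$

*Proof.* Take two independent uniform hyperplanes, and write the fraction of points outside both as $(1-t)^2(1+\xi)$. The left side equals $E(1+\xi)^j-1$. Every point lies in the same fraction $t$ of the hyperplanes, so $E\xi=0$.

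If the hyperplanes differ, $q^d-q^{d-1}$ points lie outside both, and $\xi=-q^{-d-1}$. They coincide with probability at most $q^{-d}$, and then $\xi=t/(1-t)\le2/q$. Thus $|\xi|\le1$ and $E\xi^2\le5q^{-d-2}$. The binomial expansion gives $E(1+\xi)^j-1\le2^jE\xi^2$. $\square$

Let $\mathcal X_0$ be the disjoint union of $P_2,P_4,P_8,\dots$, and let $\mathcal X$ contain one further point. Let $\mathcal C$ consist of $\mathcal X_0$ and the sets obtained from it by deleting one hyperplane of one $P_q$.

A shattered set lies in one hyperplane. Its points are linearly independent, since each is avoided by a hyperplane through the others. So it has at most $d$ points. Conversely, any $d$ independent points are shattered. The VC dimension is therefore $d$.

Take $\tau=1/3$ and $\theta_0=1/2$. Let $q$ be the least power of two with $q^{d+2}\ge5\cdot2^m(n+1)$. Let $\mu$ spread mass $1/(2-t)$ uniformly on $P_q$ and put the rest on the extra point. Let $G_1$ be the point mass at $\mathcal X_0$, and let $G_0$ delete a uniform hyperplane of $P_q$. The two volumes are $\frac12\pm t/(4-2t)$, and both are at least $1/3$. Both Bayes risks are zero, and a wrong decision costs at least $1/(8q)$.

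By Lemma 4.1, the $\chi^2$ divergence between the laws of one component is at most $1/(n+1)$. For all $n+1$ components it is at most $e-1$, so the total variation distance is at most $\frac12\sqrt{e-1}<2/3$. The two error probabilities therefore sum to at least $1/3$, and $\mathcal R_n\ge1/(48q)$.

**Theorem 4.2.** *For every $d\ge1$ there is a class of VC dimension $d$ such that, with $\tau=1/3$ and $\theta_0=1/2$, for all $m,n\ge1$,*
$$\sup_\mu\mathcal R_n\ge c\,n^{-1/(d+2)}.$$

### 4.3. A fixed family of Lebesgue densities

The measure $\mu$ above depends on $n$. We now place holes of infinitely many scales in one family. Fix an integer $\alpha\ge2$, and let $P_q$ now have dimension $\alpha$. Take Lebesgue measure on $[0,1]$, with $\tau=1/4$, $\theta_0=1/2$ and $S_0=[0,1/2)$.

Start from the partition $\mathcal P_1=\{S_0\}$. Given $\mathcal P_k$ with $M_k$ cells, choose a power of two $q_k\ge\max(2,M_k^k)$. Form $\mathcal P_{k+1}$ by cutting each cell into equal intervals labelled by
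$$P_{2q_k}\times P_{4q_k}\times\dots\times P_{2^mq_k}.$$
For $J\in\mathcal P_k$ and $1\le i\le m$, a *hole of type $(J,i)$* is the part of $J$ whose $i$th label lies in a given hyperplane. Let $\mathcal C$ consist of $[0,1]$, of $S_0$, and of the sets obtained from $S_0$ by deleting one hole.

At level $k$ there are at most $C(M_kq_k)^\alpha$ holes, each of length at most $1/(M_kq_k)$. These scales shrink geometrically, so [C1] holds with exponent $\alpha$.

To bound $d$, consider $N$ points. At most $N$ cells have points in two different subcells, and by Sauer's lemma the holes of each such cell give at most $m(N+1)^\alpha$ patterns. Any other hole has the empty pattern or the pattern of a cell, and there are at most $2N$ of those. Hence $2^d\le3m(d+1)^{\alpha+1}$, which forces $2d\le m$ when $m$ is large.

Fix a large $k$ and write $M=M_k$, $q=q_k$, $s_0=0$ and $s_i=t_{2^iq}$. Let $U_{Ji}$ be the law of $S_0$ minus a uniform hole of type $(J,i)$. Let $U_{J0}=U_0$ be the point mass at $S_0$. Applying Lemma 4.1 to the coordinates that fall in $J$ gives
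$$\Big\|\phi_m[U_{Ji}](x)-\prod_{j=1}^m(1_{S_0}-s_i1_J)(x_j)\Big\|_2\le Cq^{-1-\alpha/2}.\tag{4.1}$$

Choose $a_0,\dots,a_m$ so that $\sum_ia_ip(s_i)=p'(0)/q$ for every polynomial $p$ of degree at most $m$. These weights are bounded, because $qs_i\to2^{-i}$ for $i\ge1$. Define
$$\nu=\frac1M\sum_{J\in\mathcal P_k}\sum_{i=0}^ma_iU_{Ji}+\frac m{Mq}U_0.$$
The products in (4.1) contribute $-mI_{S_0}/(Mq)$ to $\phi_m[\nu]$, and the last term cancels this. Also $\theta_0-\theta=s_i/(2M)$ under $U_{Ji}$. Thus
$$\|\phi_m[\nu]\|_2\le Cq^{-1-\alpha/2},\qquad\int(\theta_0-\theta)\,d\nu=\frac1{2Mq}.\tag{4.2}$$

Let $\nu_\pm$ be the positive and negative parts of $\nu$, which have bounded mass. Put $A_\pm=\int(\theta_0-\theta)\,d\nu_\pm\ge0$. Let $G_\pm$ consist of $\kappa\theta^m\nu_\pm$, an atom of mass $\kappa(A_++A_-)$ at $[0,1]$, and the remaining mass at $S_0$. The constant $\kappa>0$ is chosen so that the remaining mass is at least $1/2$.

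The two remaining masses differ by $\kappa|\int\phi_m[\nu]\,d\mu^m|$. The marginal densities agree off $S_0^m$ and are at least $1/2$ on it. By (4.2), their $\chi^2$ divergence is at most $Cq^{-\alpha-2}$. For $n=\lfloor cq^{\alpha+2}\rfloor$ with $c$ small, the laws of the past data are within $1/2$ in total variation.

On the support of $\nu$ we have $\|I_S-I_{S_0}\|_1\le m/q$ and $0\le\theta_0-\theta\le1/(Mq)$. Hence on $S_0^m$,
$$H_{G_\pm}=\kappa A_\pm-\frac{\kappa(A_++A_-)}2=\pm\frac\kappa{4Mq},$$
up to an error of $L^1$ norm at most $C/(Mq^2)$. By (2.2), the two regrets sum to at least $2^{-m}\kappa/(8Mq)-C/(Mq^2)$. For large $k$ this is at least $cq^{-1-1/k}$.

**Theorem 4.3.** *For every integer $\alpha\ge2$ and every sufficiently large $m$, there is a class of subsets of $[0,1]$ which satisfies $2d\le m$ and [C1] under Lebesgue measure, and for which, with $\tau=1/4$ and $\theta_0=1/2$,*
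$$\limsup_{n\to\infty}n^{1/(\alpha+2)+\varepsilon}\,\mathcal R_n=\infty\qquad\text{for every }\varepsilon>0.$$

### 4.4. Convex sets

Fix an integer $\alpha\ge1$. Let $B$ be the unit ball of $\mathbb R^\alpha$, let $Q=[-2,2]^\alpha$, and let $\mu$ be normalized Lebesgue measure on $Q\times[0,1]$. Put $\theta_2=|B|/|Q|$, $\theta_0=\theta_2/2$ and $\tau=\theta_1=\theta_2\theta_0$. With $u$ ranging over $[0,1]^\alpha$, the class consists of

- the short cylinders $(u+B)\times[0,\theta_0]$, of volume $\theta_1$;
- the tall cylinders $(u+B)\times[0,1]$, of volume $\theta_2$;
- the slab $S_0=Q\times[0,\theta_0]$, of volume $\theta_0$.

This is a VC class of convex sets satisfying [C1] with exponent $\alpha$.

Take a nonzero $b_0\in C_c^\infty((0,1)^\alpha)$, and let $b$ be its $\alpha$-fold Laplacian. Scale $b_0$ so that $|b|\le1$. Note that $\int b=0$. For $1/h$ an integer, divide $[0,1]^\alpha$ into cubes $u_i+[0,h]^\alpha$ and put $b_i(u)=b((u-u_i)/h)$.

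For a sign vector $\sigma$, define $G_\sigma$ by giving $\theta^{-m}G_\sigma$ the densities
$$\frac{\kappa\,(1+\sum_i\sigma_ib_i(u))}{\theta_0-\theta_1}\qquad\text{and}\qquad\frac\kappa{\theta_2-\theta_0}$$
on the short and tall cylinders, respectively. The remaining mass goes to $S_0$. It does not depend on $\sigma$, and it is at least $1/2$ for a small constant $\kappa>0$.

For $x\in S_0^m$ with horizontal parts $y_1,\dots,y_m\in Q$, put
$$\Phi_i(x)=\int b_i(u)\prod_{j=1}^m1_B(y_j-u)\,du,$$
and put $\Phi_i=0$ elsewhere. On $S_0^m$ we have $H_{G_\sigma}=\kappa\sum_i\sigma_i\Phi_i$ and $f_{G_\sigma}\ge1/2$. Changing $\sigma_i$ changes $f_{G_\sigma}$ by a constant multiple of $\Phi_i$. We claim that, for small $h$ and all real $t_i$,
$$\Big\|\sum_it_i\Phi_i\Big\|_2^2\le Ch^{2\alpha+1}\sum_it_i^2,\qquad\|\Phi_i\|_2^2\ge ch^{2\alpha+1},\qquad\sum_i\Phi_i^2\le Ch^{\alpha+1}.\tag{4.3}$$

Let $\mathcal F$ denote the Fourier transform. The usual Bessel asymptotics give, for a constant $\omega$,
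$$\mathcal F1_B(\xi)=c_\alpha|\xi|^{-(\alpha+1)/2}\big(\cos(|\xi|-\omega)+O(|\xi|^{-1})\big).$$
So $\rho=1_B*1_B$ satisfies $0\le\mathcal F\rho\le C(1+|\xi|)^{-\alpha-1}$. Convolution preserves a bound of this form, so it also holds for $\mathcal F(\rho^m)$. With $g=\sum_it_ib_i$,
$$\Big\|\sum_it_i\Phi_i\Big\|_2^2=C\iint g(u)g(u')\rho(u-u')^m\,du\,du'\le Ch^{\alpha+1}\int|\mathcal Fg|^2\big(1+|h\xi|^{-4\alpha}\big)\,d\xi.$$
Here $|h\xi|^{-2\alpha}\mathcal Fg$ is, up to sign, the transform of $\sum_it_ib_0((u-u_i)/h)$. By Plancherel's theorem the last integral is $Ch^\alpha\sum_it_i^2$. This proves the first claim.

Integrating out $x_2,\dots,x_m$ gives
$$\|\Phi_i\|_2^2\ge c\int(1_B*b_i)^2=ch^{2\alpha}\int|\mathcal F1_B(\xi)|^2\,|\mathcal Fb(h\xi)|^2\,d\xi.$$
Since $|\mathcal Fb|$ is bounded below on a ball away from the origin, the last integral is at least $ch$. This proves the second claim.

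For the third, $|\Phi_i|\le h^\alpha$, and $\Phi_i(x)=0$ unless the $i$th cube meets a unit sphere centered at some $y_j$. At most $Ch^{1-\alpha}$ cubes do so.

Now let $\sigma$ be uniform. By symmetry, Khintchine's inequality and (4.3),
$$E\int_{S_0^m}(H_{G_\sigma})_-\,d\mu^m\ge c\int\Big(\sum_i\Phi_i^2\Big)^{1/2}d\mu^m\ge\frac{c\sum_i\|\Phi_i\|_2^2}{h^{(\alpha+1)/2}}\ge c_1h^{(\alpha+1)/2}.$$
Let $\bar\sigma_i$ be the conditional mean of $\sigma_i$ given the past data. Then $E|\bar\sigma_i|$ is the total variation distance between the laws of the data given $\sigma_i=1$ and given $\sigma_i=-1$. Changing one sign gives a $\chi^2$ divergence of at most $Ch^{2\alpha+1}$ per component. By convexity and Pinsker's inequality,
$$E\bar\sigma_i^2\le E|\bar\sigma_i|\le C(nh^{2\alpha+1})^{1/2}.$$
For any $\delta_n$, (4.3) now gives
$$E\int_{S_0^m}\delta_nH_{G_\sigma}\,d\mu^m\ge-\kappa E\Big\|\sum_i\bar\sigma_i\Phi_i\Big\|_2\ge-Ch^{(\alpha+1)/2}(nh^{2\alpha+1})^{1/4}.$$
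The integrand in (2.2) is nonnegative and equals $\delta H_G+(H_G)_-$. The average regret is therefore at least $h^{(\alpha+1)/2}\big(c_1-C(nh^{2\alpha+1})^{1/4}\big)$. Taking $1/h=\lceil An^{1/(2\alpha+1)}\rceil$ with $A$ large, and recalling Theorem 3.3, we obtain the following.

**Theorem 4.4.** *For this fixed family of convex sets in $\mathbb R^{\alpha+1}$ and every $m$,*
$$\mathcal R_n\ge c\,n^{-(\alpha+1)/(4\alpha+2)}.$$
*For $m\ge2d+\alpha+3$, this is the exact order of $\mathcal R_n$.*

## 5. Concluding Remarks

The formula behind empirical Bayes testing on $[0,\theta]$ is the simplest case of (2.4), and an analogue exists for every VC class once $m\ge d_0$. With volumes bounded below and $m\ge2d$, the optimal worst-case rate for testing the volume is $n^{-1/(d+2)}$. Condition [C2] says that sample points enclose a region which must belong to the set. It rules out the holes of Section 4.2 and keeps the exponent above $1/4$.

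These rates are optimal over the families that satisfy the respective hypotheses. A particular family may allow a faster rate or a smaller $m$. Restricted priors may also allow a faster rate, as in Liang (2002).

For $d_0\le m<2d$ we have proved a polynomial rate and the lower bound of Theorem 4.2, but we have not determined the exponent. We have not treated volumes tending to zero, and the tests are not claimed to be computationally efficient.

## 6. Appendix

We use the following known facts.

- **(F1)** A class of VC dimension $d$ has at most $(N+1)^d$ patterns on $N$ points (Sauer, 1972). Its dual class has dimension less than $2^{d+1}$ (Assouad, 1983). Hence $N$ of its sets generate a partition with at most $(N+1)^{2^{d+1}}$ cells.
- **(F2)** The probability that some member of $\mathcal C_\tau$ contains none of $i$ independent points with law $\mu$ is at most $Ce^{-ci}$, with constants depending only on $d$ and $\tau$. This is the $\varepsilon$-net theorem of Haussler and Welzl (1987).
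- **(F3)** Suppose that functions bounded by $1$ have $L^2$ covering numbers at most $A\varepsilon^{-V}$, $0<\varepsilon<1$, under a probability measure. Then their closed convex hull has log covering numbers at most $A'\varepsilon^{-2V/(V+2)}$, where $A'$ depends only on $A$ and $V$ (van der Vaart and Wellner, 1996, Theorem 2.6.9).

### Proof of Lemma 3.1

We select from a finite net by medians of means, a standard device (see Lugosi and Mendelson, 2019). Dividing by $b$, assume $b=1\le s$. Put $\varepsilon=(s/\sqrt n)^\gamma$ and $\beta=2\alpha/(\alpha+1)\ge1$, so that $\varepsilon^{2+\beta}=s^2/n$. If $\varepsilon\ge1$, take $\hat g=0$.

Otherwise let $k=\lceil\varepsilon^{-\beta}\rceil$, which is at most $n$. By [C1] and (F3) with $V=2\alpha$, there is an $\varepsilon$-net $\mathcal N\subset\mathcal K_j$ with $\log|\mathcal N|\le C_1k$. Let $\mathcal U$ be the set of normalized differences of distinct elements of $\mathcal N$.

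Form $k$ blocks of $\lfloor n/k\rfloor$ past components. For $u\in\mathcal U$, let $M(u)$ be a median of the block averages of $Zu(Y)$. Each average has variance at most $2ks^2/n\le4\varepsilon^2$. By Chebyshev's inequality, for $A\ge4$,
$$P\{|M(u)-\langle g,u\rangle|>A\varepsilon\}\le2^k(4/A^2)^{k/2}=(4/A)^k.$$
Take $A=4e^{2C_1+1}$. Then all these deviations are at most $A\varepsilon$, except on an event of probability at most $e^{-k}\le\varepsilon$.

Let $\hat g$ minimize $\max_{u\in\mathcal U}|M(u)-\langle g',u\rangle|$ over $g'\in\mathcal N$, and let $g^\circ\in\mathcal N$ be within $\varepsilon$ of $g$. Outside the exceptional event, the criterion is at most $(A+1)\varepsilon$ at both $g^\circ$ and $\hat g$. Taking $u$ parallel to $\hat g-g^\circ$ gives $\|\hat g-g^\circ\|_2\le2(A+1)\varepsilon$. Since $\|\hat g-g\|_2\le1$ always, the expected error is at most $C\varepsilon$. $\square$

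### Proof of Lemma 3.2

By the choice of $G^*$, it suffices to show that $E\|\hat g_j-g_j^G\|_2\le C2^{-L}$ for each $j$.

For $j=d$ the error is at most $Cn^{-\gamma/2}$, and $\gamma/2\ge1/(\alpha+2)$ because $\alpha\ge1$. For $j<d$, the omitted terms $l>L$ contribute at most $C2^{-L}$ by (3.3).

For $j=0$, (3.4) bounds the remaining error by $C\sum_{l\le L}2^{l\alpha/2}n^{-1/2}\le C2^{-L}$.

The case $0<j<d$ arises only when $d\ge2$, and then $\alpha>1$. By Lemma 3.1,
$$E\|\hat g_{jl}-g_{jl}\|_2\le C2^{-l}\big(2^{l(1+\alpha/2)}n^{-1/2}\big)^\gamma.$$
The exponent of $2^l$ on the right is $\alpha(\alpha-1)/(4\alpha+2)>0$. The sum over $l\le L$ is thus at most a constant times its last term, which is at most $C2^{-L}$. $\square$

### Proof of Lemma 3.3(a)

Let $\nu=\theta^{-m}(G-G')$, whose total variation is at most $2\tau^{-m}$. By (2.1), and by (2.4) with $k=m+1$ and $E$ nonempty,
$$\Delta\le C\sum_{j=1}^m\|\phi_j[\nu]\|_1.$$
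Partition $\mathcal X$ by the sets of an $h$-net. By (F1), the number $N$ of cells is at most $Ch^{-d2^{d+1}}$. Let $\pi_S$ be the conditional expectation of $1_S$ given this partition. Then
$$\int1_S(1-\pi_S)\,d\mu=\|1_S-\pi_S\|_2^2\le h.$$

For $x\in\mathcal X^j$, average $\phi_m[\nu](x,y)$ over those $y\in\mathcal X^{m-j}$ whose coordinates all lie in the cell of $x_1$. The average equals $\int I_S(x)\pi_S(x_1)^{m-j}\,\nu(dS)$, which is within $Ch$ of $\phi_j[\nu]$ in $L^1$.

Cells of measure less than $h/N$ have total measure at most $h$, and $\phi_j[\nu]$ is bounded. Over the other cells, the average has $L^1$ norm at most $(N/h)^m\|\phi_m[\nu]\|_1$. Hence
$$\|\phi_j[\nu]\|_1\le Ch+(N/h)^m\|f_G-f_{G'}\|_2.\qquad\square$$

### Proof of Lemma 3.3(b)

Now let $\nu=\theta^{-d}(G-G')$ and $\eta=\sum_{j=0}^d\|\phi_j[\nu]\|_2$. Since
$$H_G-H_{G'}=\theta_0\,\phi_m[\theta^{-(m-d)}\nu]-\phi_m[\theta^{-(m-d-1)}\nu],$$
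it suffices to prove
$$\|\phi_m[\theta^{-s}\nu]\|_1\le C\eta\qquad\text{for integers }0\le s\le m.\tag{A.1}$$

*Step 1.* Let $\rho$ be a signed measure on $\{0,1\}^N$ supported on at most $2^t$ points. Suppose that every subcube defined by fixing at most $t$ coordinates has measure at most $M$ in absolute value. We show that $|\rho(\{v\})|\le2^{t^2}M$ for every $v$. The halving argument follows the idea of Wigderson and Yehudayoff (2016).

The case $t=0$ is immediate. For $t\ge1$, let $v^*$ be a coordinatewise majority vector of the support. If $v_i\ne v_i^*$ for some $i$, restrict $\rho$ to the points whose $i$th coordinate is $v_i$. At most $2^{t-1}$ support points remain, so induction gives $|\rho(\{v\})|\le2^{(t-1)^2}M$. If $v^*$ is in the support, subtracting the other atoms from the total mass gives
$$|\rho(\{v^*\})|\le M+(2^t-1)2^{(t-1)^2}M\le2^{t^2}M.$$

*Step 2.* Fix $z\in\mathcal X^N$, and let $\rho$ be the image of $\nu$ under the pattern map. By (F1), Step 1 applies with $t=\lceil d\log_2(N+1)\rceil$.

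The indicator of a subcube fixing at most $t$ coordinates is a signed sum of at most $2^t$ terms $I_S(z_A)$ with $|A|\le t$. If $|A|>d$, apply (2.4) to $d+1$ of the factors. This replaces the term by fewer than $2^{d+1}$ terms of lower degree. After at most $t$ rounds, all degrees are at most $d$. We may therefore take
$$M=2^{(d+2)t}\max_{|A|\le d}\big|\phi_{|A|}[\nu](z_A)\big|.$$
It follows that for every $E\subseteq[N]$,
$$\big|\nu\{S:\ S\text{ has pattern }E\text{ on }z\}\big|\le e^{C\log^2(N+2)}\sum_{|A|\le d}\big|\phi_{|A|}[\nu](z_A)\big|.\tag{A.2}$$

*Step 3.* By Fubini's theorem,
$$\phi_m[(1-\theta)^i\nu](x)=\int\nu\{S:\ x_1,\dots,x_m\in S,\ y_1,\dots,y_i\notin S\}\,\mu^i(dy).$$
By (F2), the integrand vanishes unless $y$ lies in a set of measure at most $Ce^{-ci}$ that does not depend on $x$. Apply (A.2) to $z=(x,y)$ and use the Cauchy–Schwarz inequality. This gives
$$\|\phi_m[(1-\theta)^i\nu]\|_1\le Ce^{-ci/2}\,e^{C\log^2(m+i+2)}(m+i+1)^d\,\eta.$$
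Finally, $\theta^{-s}=\sum_{i\ge0}a_i(1-\theta)^i$ uniformly on $[\tau,1]$, with $0\le a_i\le(i+1)^s$. The factor $e^{-ci/2}$ makes the resulting series of bounds converge, which proves (A.1). $\square$

### Proof of Lemma 3.3(c)

Let $\nu=\theta^{-m}(G-G')$. In (2.1), apply (2.4) to $d+1$ of the $m+1$ points and keep the other $m-d$ factors. This gives
$$\Delta\le C\sum_{j=m-d}^m\|\phi_j[\nu]\|_1.$$
For such $j$ and $x\in\mathcal X^j$, let $x'$ consist of the first $m-d$ coordinates of $x$. By [C2], $\phi_j[\nu](x)=\phi_m[\nu](x,y)$ for all $y\in D(x')^{m-j}$. Since $m-j\le d$,
$$\int\phi_j[\nu](x)^2\,\mu(D(x'))^d\,\mu^j(dx)\le\|\phi_m[\nu]\|_2^2.$$
The Cauchy–Schwarz inequality now gives $\|\phi_j[\nu]\|_1\le\sqrt{K'}\,\|f_G-f_{G'}\|_2$. $\square$

### Proof of Lemma 3.4

Put $k=m-d$. In each case it suffices to show that $\mu^k\{x:\mu(D(x))\le t\}=O(t^{d+1})$ for $0<t<1$.

(a) Let $D(x)$ be the convex hull of the points. Among the simplices spanned by $p+1$ of them, choose one of largest volume. It is almost surely nondegenerate. By maximality, the barycentric coordinates of all the other points lie in $[-1,1]$. If $\mu(D(x))\le t$, those points lie in a parallelotope determined by the simplex, of $\mu$-measure at most $2^pp!\,t$. The probability is therefore at most
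$$\binom k{p+1}(2^pp!\,t)^{k-p-1},$$
and $k-p-1\ge d+1$.

(b) Let $D(x)$ be the intersection of all members of $\mathcal C$ that contain the points, or $\mathcal X$ if there is none. Its graph is coanalytic, hence measurable after completion. We use minimal spanning sets, as in Helmbold, Sloan and Warmuth (1990).

If $\mu(D(x))\le t<1$, some $S\in\mathcal C$ contains all the points. Choose a minimal $A$ with $D(x_A)=D(x)$. For each $i\in A$, some $S_i\in\mathcal C$ contains $x_{A\setminus\{i\}}$ but not $x_i$. Intersections of $S$ with the $S_i$ shatter $x_A$, so $|A|\le d$. All the other points lie in $D(x_A)$. The probability is therefore at most $2^kt^{k-d}$, and $k-d\ge d+1$. $\square$
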